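# On the convergence of a front steepest descent method to second-order stationary sets for generic smooth problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a posteriori descent methods for the unconstrained minimization of $m\ge2$ possibly nonconvex objectives. The front steepest descent method of Cocchi, Liuzzi, Lucidi and Sciandrone updates a list of non-dominated points. Under a compactness assumption on the level sets, the limit points of its linked sequences are Pareto-stationary. We add to the method a deterministic linesearch that uses only function values and gradients. Under the same compactness assumption, for a residual set of smooth objectives and for every initial list, we prove that the whole sequence of lists converges in the Hausdorff distance. The limit consists of second-order stationary points and is the closure of a manifold of strict local Pareto optima. Its points that are not strict local Pareto optima form a set of dimension at most $m-3$. In particular, with two objectives there are no such points.

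**Keywords** Multiobjective optimization · Front steepest descent · Hausdorff convergence · Local Pareto optimality · Genericity

**Mathematics Subject Classification** 90C29 · 90C26 · 65K05

## 1 Introduction

This paper deals with the problem

$$\min_{x\in\mathbb R^n} F(x)=(f_1(x),\dots,f_m(x))^\top, \tag{1}$$

where $m\ge 2$ and the objectives are at least continuously differentiable. No convexity is assumed.

Scalarization methods [20] and the steepest descent method of Fliege and Svaiter [9] return one candidate solution per run. To approximate the Pareto front, Cocchi, Liuzzi, Lucidi and Sciandrone [4] designed a steepest descent method whose iterate is a finite list $L_k$ of non-dominated points. Their main result [4, Propositions 5 and 7] concerns linked sequences [15], in which each $x_k\in L_k$ is generated from $x_{k-1}$. If a union of level sets is compact, each linked sequence has limit points, and all of them are Pareto-stationary.

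This result has been developed in several ways. Lapucci and Mansueto [12] improved the exploration of the front while retaining the same guarantee. Lapucci, Mansueto and Pucci [13] proved, under an additional assumption on the implementation, that all the points of the lists approach stationarity, with an $O(\epsilon^{-2m})$ iteration bound. Cristofari, De Santis, Lucidi and Liuzzi [5] obtained complexity bounds for high-order models, and Mansueto [17] treated a nonmonotone method with bound constraints.

The conclusion in these works is first-order stationarity, which leaves two questions open. The first is whether the lists converge at all. The second is whether their limit points are locally optimal: a nonconvex problem can have whole manifolds of Pareto-stationary saddle points, which persist under perturbation.

Set convergence is known for methods that subdivide or mesh the search region [7, 16], but a descent method does not cover that region. In scalar optimization, gradient methods avoid strict saddles from almost every starting point [14, 19]. This cannot hold from every starting point, since the method may start at a saddle.

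We show that, with two or more objectives, the exploration of the front can itself supply the perturbation needed to leave a saddle. Our method has three ingredients:

1. the trial steps follow weighted sums of the gradients, with weights that change during backtracking;
2. the $h$-th trial point is corrected by $h$ common steepest descent steps before it is compared with the list;
3. the margin of non-dominance required for acceptance is cubic in the stepsize.

Any other finite set of candidates, such as those of [4] or [13], may be added at each iteration. Under the compactness assumption of [4], for generic smooth $F$ and every initial list, we prove the following (Theorems 1 and 2).

- The whole sequence $\{L_k\}$ converges in the Hausdorff distance to a compact set $\Omega$.
- Every point of $\Omega$ is second-order stationary, and $\Omega$ is the closure of a manifold of dimension $\min\{n,m-1\}$ made of strict local Pareto optima.
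- The points of $\Omega$ that are not strict local Pareto optima form a set of dimension at most $m-3$. This set is empty if $m=2$ and countable if $m=3$.

To our knowledge, no such guarantees are available for earlier front descent methods on nonconvex problems. Without genericity, the method still has the stationarity guarantee of [4].

Several tools are borrowed. The form of the acceptance test comes from [4, 6]. Dense sequences of directions and optional search steps are standard in direct search [1, 6, 15], and filtering only at the end of an iteration is done in [5]. Predictor–corrector steps are typical of continuation methods [11]. The use of singularity theory for Pareto optima goes back to Smale, Wan and de Melo [21, 23, 8], and the use of generic right-hand sides to Spingarn and Rockafellar [22].

Section 2 fixes the notation and Section 3 defines the algorithm. Section 4 proves the convergence of the lists. Section 5 proves the second-order results. Section 6 gives an example, and Section 7 discusses the limits of the results.

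## 2 Preliminaries on multiobjective optimization

Inequalities between vectors are componentwise. We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for the vector of ones, $e_i$ for the unit vectors, and
$$W=\{w\in\mathbb R^m: w\ge0,\ \mathbf 1^\top w=1\}.$$
The Jacobian of $F$ is $J$. For a nonempty $I\subseteq[m]$, a subscript $I$ selects the components or rows in $I$. We set
$$K_I(x)=\ker J_I(x),\qquad K(x)=\ker J(x),\qquad \Lambda(x)=\{\lambda\in W:J(x)^\top\lambda=0\}.$$

**Definition 1** A point $x$ *dominates* $y$ if $F(x)\le F(y)$ and $F(x)\neq F(y)$. A *list* is a nonempty finite set in which no point dominates another. A point $x$ is a *strict local Pareto optimum* if some neighborhood of $x$ contains no $y\ne x$ with $F(y)\le F(x)$.

**Definition 2** A point $x$ is *$I$-stationary* if some $\lambda\in\Lambda(x)$ has its support in $I$. It is *Pareto-stationary* if $\Lambda(x)\ne\emptyset$.

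For $F$ of class $C^2$, let $H(x,\lambda)=\sum_i\lambda_i\nabla^2f_i(x)$. Definiteness and nondegeneracy on a subspace refer to the restricted quadratic form, and both hold on $\{0\}$.

**Definition 3** A point $x$ is *second-order stationary* if there are $\lambda\in\Lambda(x)$ and a subspace of $K(x)$ of dimension $\max\{n-m+1,0\}$ on which $H(x,\lambda)$ is positive semidefinite.

If $\operatorname{rank}J(x)=m-1$, the subspace is $K(x)$ and this is the usual second-order necessary condition. The following sufficient condition is classical (see [23]).

**Proposition 1** *Let $F$ be $C^2$ and let $\lambda\in\Lambda(x)$ have support $I$. If $H(x,\lambda)$ is positive definite on $K_I(x)$, then $x$ is a strict local Pareto optimum.*

*Proof* Otherwise there are $y_l\to x$, $y_l\ne x$, with $F(y_l)\le F(x)$ and $(y_l-x)/\|y_l-x\|\to\xi$. Then $J(x)\xi\le0$ and $\lambda^\top J(x)\xi=0$, so $\xi\in K_I(x)$. A second-order expansion of $\lambda^\top(F(y_l)-F(x))\le0$ gives $\xi^\top H(x,\lambda)\xi\le0$, a contradiction. □

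The steepest descent direction for the objectives in $I$ is $v^I(x)=-J(x)^\top w$, where $w$ minimizes $\|J(x)^\top w\|$ among the elements of $W$ with support in $I$. It is continuous in $x$, vanishes exactly at the $I$-stationary points, and satisfies [9]

$$\nabla f_i(x)^\top v^I(x)\le-\|v^I(x)\|^2,\qquad i\in I. \tag{2}$$

We write $v=v^{[m]}$. Fix $\Delta>0$ and $\gamma,\delta\in(0,1)$, and let $\alpha_h=\Delta\delta^h$. The *steepest descent step* is $T(x)=x+\beta v(x)$, where $\beta$ is the largest of $\alpha_0,\alpha_1,\dots$ such that

$$F(x+\beta v(x))\le F(x)-\gamma\beta\|v(x)\|^2\mathbf 1. \tag{3}$$

By (2), $T$ is defined everywhere. We never assume that it is continuous.

## 3 An algorithm with corrected trial points

Fix a sequence $\{w_h\}_{h\ge0}\subset W$ that has every point of $W$ as a limit point. The $h$-th trial point from $x$ is

$$y_h(x)=T^h\big(x-\alpha_hJ(x)^\top w_h\big),$$

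where $T^h$ denotes $h$ applications of $T$.

> **Algorithm 1:** corrected front steepest descent
>
> **input:** a list $L_0$
>
> **for** $k=0,1,\dots$
>
> 1. Apply Algorithm 2 to $(x,L_k)$ for each $x\in L_k$ with $J(x)\ne0$. Let $Y_k$ be the set of returned points.
> 2. Choose any finite, possibly empty, set $X_k\subset\mathbb R^n$.
> 3. Let $L_{k+1}$ be the set of non-dominated points of $L_k\cup Y_k\cup X_k$.

> **Algorithm 2:** linesearch with correction
>
> **input:** a list $L_k$ and a point $x\in L_k$
>
> $h\leftarrow0$
>
> **while** some $x'\in L_k$ satisfies $F(x')-\gamma\alpha_h^3\mathbf 1<F(y_h(x))$ **do** $h\leftarrow h+1$
>
> **return** $y_h(x)$

**Remark 1** All our results hold for every choice of the sets $X_k$. With $X_k=\emptyset$, the method is deterministic and moves only along combinations of gradients. One may also take for $X_k$ the output of one iteration of the method in [4] or [13], started from $L_k$. Algorithm 1 is then that method with one additional linesearch per point.

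The analysis uses the scalarization of [20] and its minimum over the list:

$$\varphi_z(x)=\max_{i\in[m]}\,(f_i(x)-z_i),\qquad \sigma_k(z)=\min_{x\in L_k}\varphi_z(x),\qquad z\in\mathbb R^m.$$

The function $\sigma_k$ is nonincreasing in each $z_i$. Algorithm 2 stops at the first $h$ for which

$$\sigma_k(F(y_h(x)))\ge\gamma\alpha_h^3. \tag{4}$$

**Proposition 2** *If $x\in L_k$ and $J(x)\ne0$, Algorithm 2 terminates.*

*Proof* Every $x'\in L_k$ with $F(x')\ne F(x)$ has $\varphi_{F(x)}(x')>0$. Hence $\sigma_k(z)=\varphi_z(x)$ for $z$ near $F(x)$. Choose $i$ with $\nabla f_i(x)\ne0$, and let $h\to\infty$ along a subsequence with $w_h\to e_i$. Put $p_h=x-\alpha_hJ(x)^\top w_h$. Since $F(y_h(x))\le F(p_h)$, for large $h$ we have

$$\sigma_k(F(y_h(x)))\ge\sigma_k(F(p_h))\ge f_i(x)-f_i(p_h)=\alpha_h\|\nabla f_i(x)\|^2+o(\alpha_h).$$

Thus (4) holds for some $h$. □

## 4 Convergence analysis

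In this section $F$ is only $C^1$. We use the compactness assumption of [4].

**Assumption 1** For some $x_0\in L_0$, the set $\mathcal L=\bigcup_{i=1}^m\{x:f_i(x)\le f_i(x_0)\}$ is compact.

Let $\Omega$ be the set of all limit points of all sequences $\{x_k\}$ with $x_k\in L_k$. It contains the limit points of the linked sequences.

**Proposition 3** *Under Assumption 1, $\Omega$ is nonempty and compact, and $\max_{x\in L_k}\operatorname{dist}(x,\Omega)\to0$. The functions $\sigma_k$ decrease, uniformly on compact sets, to*
$$\sigma(z)=\min_{x\in\Omega}\varphi_z(x).$$
*Moreover, $\sigma(F(x))=0$ for all $x\in\Omega$.*

*Proof* Each point discarded in step 3 is dominated by a retained point, so $\sigma_{k+1}\le\sigma_k$. In particular $\sigma_k(z)\le\varphi_z(x_0)$, and therefore

$$\sigma_k(F(y))\ge0\ \Longrightarrow\ y\in\mathcal L. \tag{5}$$

For $x\in L_k$, non-dominance gives $\sigma_k(F(x))=0$. Thus $L_k\subseteq\mathcal L$, which proves the first sentence.

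The functions $\sigma_k$ are 1-Lipschitz in the maximum norm and bounded below by $\min_{\mathcal L}\varphi_z$. So they converge, uniformly on compact sets, to a function $\sigma$. Passing to the limit gives $\sigma(F(x))=0$ and $\sigma(z)\le\varphi_z(x)$ for $x\in\Omega$. Equality holds in the latter at any limit point of minimizers of $\varphi_z$ over $L_k$. □

The function $\sigma$ is Lipschitz, nonincreasing in each variable, and satisfies $\sigma(z+t\mathbf 1)=\sigma(z)-t$. Define

$$M(z)=\operatorname*{argmin}_{x\in\Omega}\varphi_z(x),\qquad A(x,z)=\{i:f_i(x)-z_i=\varphi_z(x)\},$$
$$\Lambda(x,z)=\{\lambda\in\Lambda(x):\operatorname{supp}\lambda\subseteq A(x,z)\}.$$

These sets do not change when a multiple of $\mathbf 1$ is added to $z$, so we may normalize $\sigma(z)=0$ when convenient. We have $x\in M(F(x))$ for $x\in\Omega$. The map $M$ has closed graph and nonempty values in a compact set. Hence $\{z:M(z)\subseteq B\}$ is open whenever $B$ is open.

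**Proposition 4** *Let Assumption 1 hold. For each $h$ there is $k_h$ such that*

$$\sigma(F(y_h(x)))<\gamma\alpha_h^3\qquad\text{for all }k\ge k_h,\ x\in L_k. \tag{6}$$

*Moreover, for all $z\in\mathbb R^m$, $x\in M(z)$ and $w\in W$,*

$$\liminf_{\alpha\downarrow0}\frac{\sigma(z-\alpha J(x)J(x)^\top w)-\sigma(z)}{\alpha}\le0. \tag{7}$$

*Proof* Choose $k_h$ so that $\sigma_k-\sigma<\gamma\alpha_h^3$ on $F(\mathcal L)$ for $k\ge k_h$. Suppose that a linesearch at such an iteration returns a point $y$ at an index not exceeding $h$. Then $\sigma_k(F(y))\ge\gamma\alpha_h^3$, and $y\in\mathcal L$ by (5). On the other hand, $\sigma(F(y))\le\sigma_{k+1}(F(y))\le0$. This contradicts the choice of $k_h$. Hence (4) fails at index $h$, and (6) follows from $\sigma\le\sigma_k$. If $J(x)=0$, then $y_h(x)=x$ and (6) is immediate.

Since $T$ increases no objective, (6) and continuity give
$$\sigma\big(F(x-\alpha_hJ(x)^\top w_h)\big)\le\gamma\alpha_h^3\qquad\text{for all }x\in\Omega\text{ and all }h.$$
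Divide by $\alpha_h$ and let $h\to\infty$ with $w_h\to w$. As $\sigma$ is Lipschitz, we obtain (7) for $z=F(x)$. In general, $x\in M(z)$ implies $F(x)\le z+\sigma(z)\mathbf 1$. Thus $\sigma(z+q)-\sigma(z)\le\sigma(F(x)+q)$ for every $q$, and (7) follows. □

**Proposition 5** *Let Assumption 1 hold and let $x\in M(z)$. Then $\Lambda(x,z)\ne\emptyset$. If $\sigma$ is differentiable at $z$, then $-\nabla\sigma(z)\in\Lambda(x,z)$.*

*Proof* Normalize $\sigma(z)=0$ and put $I=A(x,z)$. By (2), for small $\alpha>0$,
$$F(x)+\alpha J(x)v^I(x)\le z-\alpha\|v^I(x)\|^2\mathbf 1.$$
So the value of $\sigma$ at the left-hand side is at least $\alpha\|v^I(x)\|^2$. By (7) at $F(x)$ we get $v^I(x)=0$, which is the first claim.

Now let $\mu=-\nabla\sigma(z)$. Monotonicity and $\sigma(z+t\mathbf 1)=\sigma(z)-t$ give $\mu\in W$. For $i\notin I$ and small $t>0$, we have $\sigma(z-te_i)\le\varphi_{z-te_i}(x)=\sigma(z)$, so $\mu_i=0$. Finally, (7) with $w=\mu$ reads $\|J(x)^\top\mu\|^2\le0$. □

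Convergence of $\sigma_k$ does not by itself give convergence of the lists, because distant points may have the same objective values. The next assumption excludes only degenerate coincidences of this kind.

**Assumption 2** Let $N\ge1$, let $x,y_1,\dots,y_N$ be distinct points, and let $\mu^j\in\Lambda(y_j)$. If $f_i(y_j)=f_i(x)$ for all $j$ and all $i\in\operatorname{supp}\mu^j$, then no convex combination of $\mu^1,\dots,\mu^N$ belongs to $\Lambda(x)$.

This holds for strictly convex objectives, since $y_j$ is then the only minimizer of $(\mu^j)^\top F$. We show in Proposition 7 that it holds generically.

**Proposition 6** *Under Assumptions 1 and 2, for every open set $B$ that meets $\Omega$ there is $z$ with $M(z)\subseteq B$.*

*Proof* Suppose that $M(z)\setminus B\ne\emptyset$ for all $z$. Take $x\in\Omega\cap B$ and put
$$\bar z=F(x),\qquad\Gamma=\bigcup_{y\in M(\bar z)\setminus B}\Lambda(y,\bar z).$$
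Each $\Lambda(y,\bar z)$ is convex, and $f_i(y)=f_i(x)$ for $y\in M(\bar z)$ and $i\in A(y,\bar z)$. Assumption 2 therefore gives $\Lambda(x)\cap\operatorname{conv}\Gamma=\emptyset$.

We use two properties of the Clarke subdifferential $\partial\sigma(\bar z)$ [3, Proposition 2.1.2 and Theorem 2.5.1]. It is the convex hull of the limits of gradients $\nabla\sigma(z_l)$ with $z_l\to\bar z$, and it is a nonempty compact set satisfying

$$\liminf_{\alpha\downarrow0}\frac{\sigma(\bar z+\alpha q)-\sigma(\bar z)}{\alpha}\ge\min_{\xi\in\partial\sigma(\bar z)}\xi^\top q\qquad\text{for all }q. \tag{8}$$

For a convergent sequence of gradients as above, choose $y_l\in M(z_l)\setminus B$. Then $-\nabla\sigma(z_l)\in\Lambda(y_l,z_l)$ by Proposition 5. Along a subsequence, $y_l\to y\in M(\bar z)\setminus B$ and $A(y_l,z_l)\subseteq A(y,\bar z)$. So the limit of $-\nabla\sigma(z_l)$ lies in $\Gamma$. This proves $-\partial\sigma(\bar z)\subseteq\operatorname{conv}\Gamma\subseteq W$.

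Let $w$ minimize $\|J(x)^\top w\|$ over $-\partial\sigma(\bar z)$. By the projection inequality,
$$\mu^\top J(x)J(x)^\top w\ge\|J(x)^\top w\|^2>0\qquad\text{for all }\mu\in-\partial\sigma(\bar z).$$
Now (8) with $q=-J(x)J(x)^\top w$ contradicts (7). □

**Theorem 1** *Let $F$ be $C^1$, let $\{L_k\}$ be produced by Algorithm 1, and let Assumption 1 hold. Then every sequence $x_k\in L_k$ has limit points, and all of them are Pareto-stationary. If Assumption 2 also holds, then $L_k\to\Omega$ in the Hausdorff distance.*

*Proof* The first claim follows from Propositions 3 and 5, since $x\in M(F(x))$ for $x\in\Omega$.

For the second, cover $\Omega$ by finitely many open balls of radius $\varepsilon$ centered in $\Omega$. For each such ball $B$, choose $z$ with $M(z)\subseteq B$. All limit points of the minimizers of $\varphi_z$ over $L_k$ lie in $M(z)$, so $L_k$ meets $B$ for all large $k$. Hence $\max_{x\in\Omega}\operatorname{dist}(x,L_k)\le2\varepsilon$ for large $k$. Together with Proposition 3, this proves the claim. □

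## 5 Second-order analysis for generic objectives

We give $C^\infty(\mathbb R^n,\mathbb R^m)$ the Whitney $C^\infty$ topology. A property is *generic* if it holds on a residual set, that is, on a countable intersection of open dense sets. Residual sets are dense [10]. The maps with coercive components form an open set, and for them Assumption 1 holds for every $L_0$.

We say that a set has *dimension at most $p$* if it is covered by countably many smooth images of manifolds of dimension at most $p$. Such a set is empty if $p<0$, countable if $p=0$, and Lebesgue null in $\mathbb R^q$ if $p<q$.

**Theorem 2** *For all $n\ge1$ and $m\ge2$ there is a residual set $\mathcal G\subset C^\infty(\mathbb R^n,\mathbb R^m)$ with the following property. Let $F\in\mathcal G$, and run Algorithm 1 with any admissible parameters and weights, any sets $X_k$, and any initial list satisfying Assumption 1. Then:*

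*(i) $L_k\to\Omega$ in the Hausdorff distance.*

*(ii) $\Omega$ has a dense, relatively open subset $\Omega^\circ$ that is a smooth manifold of dimension $\min\{n,m-1\}$ and consists of strict local Pareto optima. Near each point of $\Omega^\circ$, the set $\Omega$ coincides with the set of all Pareto-stationary points.*

*(iii) Every point of $\Omega$ is second-order stationary.*

*(iv) The points of $\Omega$ that are not strict local Pareto optima form a set of dimension at most $m-3$. In particular, if $m=2$, every point of $\Omega$ is a strict local Pareto optimum.*

### 5.1 The generic conditions

We use two classical facts. By the *data* of $F$ at $x$ we mean $F(x)$, $J(x)$ and the $m$ Hessians.

**(T1)** Let $Z$ be a semialgebraic set of codimension at least $c$ in the space of $N$-tuples of data. For generic $F$, the $N$-tuples of distinct points whose data lie in $Z$ form a set of dimension at most $Nn-c$. This is the multijet transversality theorem [10, Theorem II.4.13], applied to a finite partition of $Z$ into smooth manifolds.

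**(T2)** Let $n\ge m$. For generic $F$, outside a set of dimension at most $m-3$, each point with $\operatorname{rank}J(x)<m$ is a fold or a cusp [2, 18]. At a *fold*, the rank is $m-1$ and $H(x,\lambda)$ is nondegenerate on $K(x)$ for $0\ne\lambda\in\ker J(x)^\top$. At a *cusp*, in suitable smooth coordinates centered at $x$ and $F(x)$, the map is

$$(a,b,c)\mapsto\Big(a,\ b^3+a_1b+\sum_l\pm c_l^2\Big),\qquad (a,b,c)\in\mathbb R^{m-1}\times\mathbb R\times\mathbb R^{n-m}. \tag{9}$$

**Definition 4** An $I$-stationary point $x$ is *$I$-regular* if:

- (R1) $\operatorname{rank}J_I(x)=|I|-1$, and some $\lambda\in\Lambda(x)$ has support exactly $I$;
- (R2) for this (unique) $\lambda$, $H(x,\lambda)$ is nondegenerate on $K_I(x)$;
- (R3) if $K_I(x)\ne\{0\}$, no $\nabla f_j(x)$ with $j\notin I$ lies in the span of the $\nabla f_i(x)$, $i\in I$;
- (R4) if $I=[m]$, then $K(x)$ contains no eigenvector of $H(x,\lambda)$.

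Condition (R4) is the Popov–Belevitch–Hautus controllability test for the pair $(H,J^\top)$. It will ensure that some gradient step excites a direction of negative curvature, if there is one.

An $I$-stationary point that violates (R1) is $I'$-stationary for a proper subset $I'$ of $I$. This is clear if its multiplier has smaller support. If the rank is below $|I|-1$, then $\ker J_I(x)^\top$ contains a nonzero vector with zero sum, and we can move the multiplier along it until a component vanishes.

**Proposition 7** *There is a residual set $\mathcal G$ of maps $F$ with the following properties.*

*(G1) Assumption 2 holds.*

*(G2) For each $I$, the $I$-stationary points form a set of dimension at most $|I|-1$. Those that are not $I$-regular form a set of dimension at most $|I|-2$.*

*(G3) Let $n\ge m-1$. Outside a set of dimension at most $m-3$, each Pareto-stationary point $x$ has $\operatorname{rank}J(x)=m-1$, hence $\Lambda(x)=\{\lambda\}$, and is of one of three types:*

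- *(A) $\lambda>0$ and $H(x,\lambda)$ is nondegenerate on $K(x)$;*
- *(B) $\lambda>0$ and $x$ is a cusp;*
- *(C) $I=\operatorname{supp}\lambda$ has $m-1$ elements, and $H(x,\lambda)$ is nondegenerate on both $K(x)$ and $K_I(x)$.*

*Moreover, for such a point of type (B) or (C), there are no $I'$ and $y\ne x$ such that $y$ is $I'$-stationary and $F_{I'}(y)=F_{I'}(x)$.*

*Proof* We apply (T1) countably many times. All the sets of data below are semialgebraic. We repeatedly use the fact that $r$ independent linear equations depending semialgebraically on $p$ parameters define a set of codimension at least $r-p$.

(G1) Fix $N$ and the supports $I_j$ of the $\mu^j$, and put $s=\sum_j|I_j|$. A violation imposes $s$ equations on the values and $(N+1)n$ equations on the Jacobians. The multipliers and the convex combination contribute $(s-N)+(N-1)=s-1$ parameters. The codimension is at least $(N+1)n+1$, so generically there is no violation.

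(G2) The equation $J^\top\lambda=0$, with $\lambda\in W$ supported in $I$, defines a set of codimension at least $n-|I|+1$. By the observation preceding the proposition, failure of (R1) has codimension at least $n-|I|+2$.

Now fix $J_I$ satisfying (R1). This determines $\lambda$ and $K_I$, while $H$ and the other gradients are free. Failure of (R2) or (R3) has positive codimension in these free variables. Failure of (R4) requires $Hu\in\mathbb Ru$ for a unit vector $u\in K$. These are $n-1$ equations with $n-m$ parameters, so their codimension is at least $m-1\ge1$. Thus the irregular data have codimension at least $n-|I|+2$.

(G3) Rank at most $m-2$ has codimension $2(n-m+2)\ge n-m+3$. Multipliers with at most $m-2$ positive components are covered by (G2). The Jacobians with a multiplier having $m-1$ positive components have codimension at least $n-m+2$, and degeneracy of $H$ on $K$ or $K_I$ adds at least one. If $\lambda>0$ and $H$ is degenerate on $K$, then $n\ge m$ and (T2) applies. This gives the three types.

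The data at points of type (B) or (C) lie in a set of codimension at least $n-m+2$. The conditions on $y$ add $n-|I'|+1$ for its Jacobian and $|I'|$ for its values. The total is at least $2n-m+3$. Hence the offending pairs $(x,y)$, and their first components, form sets of dimension at most $m-3$. □

### 5.2 Regular points of the limit set

From now on $F\in\mathcal G$ and Assumption 1 holds.

**Proposition 8** *Let $\bar\lambda\in\Lambda(\bar x)$.*

*(a) Suppose that $\operatorname{supp}\bar\lambda\subseteq I$, $\operatorname{rank}J_I(\bar x)=|I|-1$, and $H(\bar x,\bar\lambda)$ is nondegenerate on $K_I(\bar x)$. For $\zeta$ near $F_I(\bar x)$, the system*

$$J_I(x)^\top\lambda=0,\qquad\mathbf 1^\top\lambda=1,\qquad F_I(x)-t\mathbf 1=\zeta \tag{10}$$

*has a unique solution $(x(\zeta),\lambda(\zeta),t(\zeta))$ near $(\bar x,\bar\lambda_I,0)$. It is smooth in $\zeta$, and $\nabla t(\zeta)=-\lambda(\zeta)$.*

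*(b) Suppose that $\sigma(\bar z)=0$, $M(\bar z)=\{\bar x\}$ and $\Lambda(\bar x,\bar z)=\{\bar\lambda\}$. As $z\to\bar z$, every choice of $y\in M(z)$ and $\mu\in\Lambda(y,z)$ satisfies $(y,\mu,\sigma(z))\to(\bar x,\bar\lambda,0)$. For $z$ near $\bar z$,*
$$\operatorname{supp}\bar\lambda\subseteq A(y,z)\subseteq A(\bar x,\bar z).$$

*Proof* (a) The homogeneous linearization of (10) is
$$H\xi+J_I^\top\nu=0,\qquad\mathbf 1^\top\nu=0,\qquad J_I\xi=\tau\mathbf 1.$$
Multiplying the last equation by $\bar\lambda_I^\top$ gives $\tau=0$. Hence $\xi\in K_I$ and $H\xi\perp K_I$, so $\xi=0$. Then $\nu$ is a multiple of $\bar\lambda_I$ with zero sum, so $\nu=0$. The implicit function theorem applies. Differentiating the last equation of (10) and multiplying by $\lambda(\zeta)^\top$ gives the formula for $\nabla t$.

(b) The closed graph of $M$ gives $y\to\bar x$, and continuity gives the right inclusion. Every limit of $\mu$ therefore lies in $\Lambda(\bar x,\bar z)=\{\bar\lambda\}$. Since $\Lambda(y,z)\ne\emptyset$ by Proposition 5, the left inclusion follows. □

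Call $\bar x\in\Omega$ *exposed* if there is $\bar z$ with $\sigma(\bar z)=0$ and $M(\bar z)=\{\bar x\}$ such that, for $I=A(\bar x,\bar z)$, the point $\bar x$ is $I$-regular and $|I|=\min\{m,n+1\}$. In that case Proposition 8 gives

$$M(z)=\{x(z_I)\},\qquad\sigma(z)=t(z_I)\qquad\text{for }z\text{ near }\bar z. \tag{11}$$

**Proposition 9** *The exposed points are dense in $\Omega$.*

*Proof* Consider the vectors $z$ such that $z_I=F_I(x)-t\mathbf 1$ for some $I$, some $t\in\mathbb R$, and some $I$-stationary point $x$ that is not $I$-regular. By (G2) they form a set of dimension at most
$$(|I|-2)+1+(m-|I|)=m-1.$$
Let $\mathcal Z$ be the set of the remaining $z$ at which $\sigma$ is differentiable. By Rademacher's theorem, $\mathcal Z$ is dense. It is also invariant under translation along $\mathbf 1$.

Let $z\in\mathcal Z$. By Proposition 5, two distinct points of $M(z)$ would share the multiplier $-\nabla\sigma(z)$ and have equal objective values on its support. This is excluded by (G1). Thus $M(z)$ is a single point $x$, which is $A(x,z)$-regular by Proposition 5 and the definition of $\mathcal Z$.

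Let $B$ be an open set meeting $\Omega$. By Proposition 6, the open set $O=\{z:M(z)\subseteq B\}$ is nonempty. Choose $\bar z\in O\cap\mathcal Z$, with $M(\bar z)=\{\bar x\}$, so that $I=A(\bar x,\bar z)$ has the largest possible cardinality. Normalize $\sigma(\bar z)=0$, and let $\bar\lambda$ be the multiplier in (R1). By (R1), $|I|\le\min\{m,n+1\}$. It remains to prove equality.

Otherwise $K_I(\bar x)\ne\{0\}$ and there is $j\notin I$. Obtain $z'$ from $\bar z$ by lowering its $j$-th component to $f_j(\bar x)$. Then $\varphi_{z'}\ge\varphi_{\bar z}$, with equality at $\bar x$. Hence
$$\sigma(z')=0,\qquad M(z')=\{\bar x\},\qquad A(\bar x,z')=I\cup\{j\}.$$
By (R1) and (R3), $\Lambda(\bar x,z')=\{\bar\lambda\}$.

Let $V\subseteq O$ be a small open neighborhood of $z'$. For $z\in V\cap\mathcal Z$ and $y\in M(z)$, Proposition 8(b) gives $A(y,z)\supseteq I$, and maximality forces equality. Proposition 8(a) then gives $y=x(z_I)$ and $\sigma(z)=t(z_I)$. Consequently,
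$$f_j(x(z_I))-z_j\le t(z_I).$$
By continuity this holds throughout $V$. At $z=z'-\varepsilon e_j$, with $\varepsilon>0$ small, it reads $\varepsilon\le0$, a contradiction. □

The next proposition is where the correction steps are needed.

**Proposition 10** *Let $\bar x$ be exposed, with index set $I$ and multiplier $\bar\lambda$. Then $H=H(\bar x,\bar\lambda)$ is positive definite on $K_I(\bar x)$.*

*Proof* If $|I|=n+1$, then $K_I(\bar x)=\{0\}$. So assume $I=[m]$, in which case $\bar z=F(\bar x)$. Let $P$ be the orthogonal projector onto $K(\bar x)$. We first collect three local estimates.

By (11), $\sigma\circ F$ is smooth near $\bar x$. At $\bar x$ it has value $0$ and gradient $-J(\bar x)^\top\bar\lambda=0$. So, for some $C>0$ and all $x$ near $\bar x$,

$$\sigma(F(x))\ge-C\|x-\bar x\|^2. \tag{12}$$

By (R1), the $m$ gradients are affinely independent near $\bar x$. The point of minimum norm in their affine hull has barycentric coordinates close to $\bar\lambda>0$, so it equals $-v(x)$. It also equals $P(x)J(x)^\top\bar\lambda$, where $P(x)$ projects onto the orthogonal complement of the differences of the gradients. The matrix $P(x)$ is smooth and $P(\bar x)=P$. Therefore

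$$v(x)=-PH(x-\bar x)+O(\|x-\bar x\|^2). \tag{13}$$

Finally, the gradients are Lipschitz near $\bar x$. By (2) and (13), the stepsize in (3) is then at least some $\beta_{\min}>0$ in a neighborhood of $\bar x$.

Suppose that the claim is false. By (R2), there are $\kappa>0$ and a unit vector $u\in K(\bar x)$ with $PHu=-\kappa u$. By (R4), $Hu\notin K(\bar x)$. So there is $i$ such that
$$\rho=\nabla f_i(\bar x)^\top Hu\ne0.$$

Let $h\to\infty$ along a subsequence with $w_h\to e_i$. Since $\bar x\in\Omega$, for each $h$ we can choose $k\ge k_h$ and $x^h\in L_k$ with $\|x^h-\bar x\|\le\alpha_h^2$. Define
$$p_0=x^h-\alpha_hJ(x^h)^\top w_h,\qquad p_{l+1}=T(p_l)=p_l+\beta_lv(p_l).$$
In the following estimates $l$ is fixed and $h\to\infty$. We have $p_0=\bar x-\alpha_h\nabla f_i(\bar x)+o(\alpha_h)$. From (13) and $\beta_l\le\Delta$, induction gives $p_l-\bar x=O(\alpha_h)$. Thus $\beta_l\ge\beta_{\min}$ for large $h$. Again by (13),
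$$v(p_l)=Pv(p_l)+O(\alpha_h^2),\qquad v(p_{l+1})=v(p_l)-\beta_lPHv(p_l)+O(\alpha_h^2).$$
It follows that
$$u^\top v(p_0)=\rho\alpha_h+o(\alpha_h),\qquad u^\top v(p_{l+1})=(1+\kappa\beta_l)\,u^\top v(p_l)+O(\alpha_h^2).$$
Hence $\|v(p_l)\|\ge|\rho|\alpha_h-o(\alpha_h)$ for each fixed $l$.

Fix $N$ such that $\eta=N\gamma\beta_{\min}\rho^2-C\|\nabla f_i(\bar x)\|^2>0$. By (3), the step from $p_l$ increases $\sigma\circ F$ by at least $\gamma\beta_l\|v(p_l)\|^2$. With (12), for large $h\ge N$ we get

$$\sigma(F(y_h(x^h)))\ge\sigma(F(p_0))+\gamma\beta_{\min}\sum_{l=0}^{N-1}\|v(p_l)\|^2\ge\eta\alpha_h^2-o(\alpha_h^2).$$

This contradicts (6). □

### 5.3 Proof of Theorem 2

*Part (i)* follows from (G1) and Theorem 1.

*Part (ii).* Let $\bar x$ be exposed, with associated $\bar z$, $I$ and $\bar\lambda$. Each Pareto-stationary point $y$ near $\bar x$ has a multiplier with support $I$ that is close to $\bar\lambda$. If $I=[m]$, this follows from $\Lambda(\bar x)=\{\bar\lambda\}$. If $|I|=n+1$, it holds because $0$ is interior to the simplex with vertices $\nabla f_i(\bar x)$, $i\in I$.

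Such a point $y$ solves (10) with $\zeta=F_I(y)$ and $t=0$. By (11), applied with $z_I=F_I(y)$ and $z_j=\bar z_j$ for $j\notin I$, it lies in $\Omega$. So near $\bar x$ the set $\Omega$ equals the Pareto-stationary set, and it is the image under $x(\cdot)$ of the smooth hypersurface $\{t(\zeta)=0\}$. On this hypersurface $F_I$ is a left inverse of $x(\cdot)$. The image is therefore a manifold of dimension $|I|-1=\min\{n,m-1\}$.

On this manifold, near $\bar x$, the matrix $J_I$ has constant rank. So the positive definiteness in Proposition 10 persists, and Proposition 1 applies. Let $\Omega^\circ$ be the union of these relative neighborhoods. It is dense by Proposition 9.

*Part (iii).* If $n<m-1$, only Pareto-stationarity is required. Otherwise each exposed point has $I=[m]$, and $H$ is positive definite on its kernel $K$, which has dimension $n-m+1$. Approximate $x\in\Omega$ by exposed points, and pass to a subsequence along which the multipliers and the kernels converge.

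*Part (iv).* First let $n\le m-2$. For $x\in\Omega$, choose a minimal $I$ such that $x$ is $I$-stationary. Then (R1) holds. If $|I|\ge n+1$, we get $K_I(x)=\{0\}$ and Proposition 1 applies. By (G2), the other points form a set of dimension at most $n-1\le m-3$.

Now let $n\ge m-1$, and take $\bar x\in\Omega$ outside the exceptional set of (G3). Write $\Lambda(\bar x)=\{\bar\lambda\}$, $\bar z=F(\bar x)$, $H=H(\bar x,\bar\lambda)$ and $K=K(\bar x)$. By part (iii), $H$ is positive semidefinite on $K$. For type (A) it is therefore positive definite on $K$, and Proposition 1 applies.

For types (B) and (C), Proposition 5 and the last assertion of (G3) give $M(\bar z)=\{\bar x\}$. So Proposition 8(b) is available.

*Type (B) cannot occur.* Let $z$ be near $\bar z$ with $\sigma(z)=0$. By Proposition 8(b), each $y\in M(z)$ is near $\bar x$ and has $A(y,z)=[m]$. Thus $z=F(y)$ with $\operatorname{rank}J(y)<m$. The values of (9) at its singular points have first coordinate $-3b^2$ and last coordinate $-2b^3$. Denoting these two target coordinates by $\psi_1$ and $\psi_m$, we get

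$$\psi_1(z)\le0,\qquad|\psi_m(z)|\le|\psi_1(z)|^{3/2}. \tag{14}$$

The vectors $g_1=\nabla\psi_1(\bar z)$ and $g_m=\nabla\psi_m(\bar z)$ are linearly independent. Given $q\in\mathbb R^m$, apply (14) to $z=\bar z+\alpha q+\sigma(\bar z+\alpha q)\mathbf 1$. Let $\alpha\downarrow0$ along a sequence on which the bounded ratio $\sigma(\bar z+\alpha q)/\alpha$ converges, say to $\tau$. Then
$$g_1^\top(q+\tau\mathbf 1)\le0,\qquad g_m^\top(q+\tau\mathbf 1)=0.$$
If $g_m^\top\mathbf 1=0$, the choice $q=g_m$ gives a contradiction. Otherwise choose $q$ with $g_m^\top q=0$ and $g_1^\top q>0$. Then $\tau=0$, and we again have a contradiction.

*Type (C) is a strict local Pareto optimum.* Let $I=[m]\setminus\{j\}$ be the support of $\bar\lambda$. Then $\operatorname{rank}J_I(\bar x)=m-2$, so Proposition 8(a) applies both to $I$ and to $[m]$.

For small $\varepsilon>0$, put $z=\bar z-\varepsilon e_j$ and take $y\in M(z)$, $\mu\in\Lambda(y,z)$. We have $A(y,z)\supseteq I$. If equality held, uniqueness in (10) and $z_I=\bar z_I$ would give $y=\bar x$ and $\sigma(z)=0$. This is impossible because $\varphi_z(\bar x)=\varepsilon$.

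Hence $(y,\mu,\sigma(z))$ is the smooth solution of (10) for the index set $[m]$. Its derivative $(\xi,\nu,\tau)$ at $\varepsilon=0$ satisfies
$$H\xi+J(\bar x)^\top\nu=0,\qquad J(\bar x)\xi-\tau\mathbf 1=-e_j.$$
Moreover $\nu_j\ge0$, because $\mu_j\ge0=\bar\lambda_j$. Multiplying the second equation by $\bar\lambda^\top$ gives $\tau=0$. Therefore
$$K_I(\bar x)=K\oplus\mathbb R\xi,\qquad H\xi\perp K,\qquad\xi^\top H\xi=\nu_j\ge0.$$
So $H$ is positive semidefinite on $K_I(\bar x)$. Being nondegenerate there, it is positive definite, and Proposition 1 completes the proof. □

## 6 An example

Let $n=m=2$ and
$$f_1(a,b)=(a-1)^2+(b^2-1)^2,\qquad f_2(a,b)=(a+1)^2+(b^2-1)^2.$$

This problem shows that Theorem 2 needs genericity. On the line $b=0$, both gradients are parallel to that line. If $L_0$ lies on the line and $X_k=\emptyset$, all the lists stay there, although a small change of $b$ decreases both objectives. The same happens for any method that moves only along combinations of gradients. Condition (R4) fails along the whole segment $|a|<1$, $b=0$.

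It also shows that genericity alone does not give the same guarantee, for every initial list, to the method of [4]. Every sufficiently small perturbation of $F$ has a critical point of $f_1$ near $(1,1)$, one of $f_2$ near $(-1,1)$, and one of $f_1+f_2$ near $(0,0)$. Their values are near $(0,4)$, $(4,0)$ and $(2,2)$, so they form a list. At the third point, both objectives have negative second derivative along $\ker J$. This point is therefore not locally optimal.

Algorithm 3 of [4] leaves this list unchanged. Indeed, all three points are Pareto-stationary, and a step for $f_i$ alone is allowed only from the point that minimizes $f_i$ over the list. If the perturbed map belongs to $\mathcal G$, Algorithm 1 started from the same list converges to a set made entirely of strict local Pareto optima.

## 7 Concluding remarks

One additional first-order linesearch strengthens the guarantees of front steepest descent. For generic smooth objectives satisfying the compactness assumption, the lists converge from every initialization to a set of second-order stationary points. This set is the closure of a manifold of strict local Pareto optima.

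The results are asymptotic and concern the modified method. We do not claim a rate, global optimality, or convergence of each individual linked sequence, and we have not tested the method numerically. For $m=2$, local optimality holds at every limit point. For $m\ge3$, we do not know whether the exceptional set in Theorem 2(iv) is generically empty.
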